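# Complexity Bounds for Globally Optimal Gaussian Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the best certified update of a Gaussian policy on $\mathbb R^d$, for a black-box system with arbitrary costs in $[0,1]$. The new policy must lie in an ellipsoidal trust region of fixed radius, which is a Rényi ball when the covariance is held fixed. With $p$ adapted parameters, one correlated batch of $O(p/\varepsilon^2)+\varepsilon^{-O(1)}$ runs and $\mathrm{poly}(d)\,2^{\tilde O(1/\varepsilon)}$ operations give a policy within $\varepsilon$ of the global optimum in the region. A chance constraint can be included, with slack $\varepsilon$. Existing dimension-reduction arguments lead to the exponent $1/\varepsilon^2$.

For mean updates, we show that the term $p/\varepsilon^2$ is necessary. We also show that the exponent $1/\varepsilon$ cannot be lowered to a smaller power if tensor PCA is as hard as conjectured. The same method approximates the spectral norm of a tensor of fixed order, within $\varepsilon$ times its Frobenius norm, in time $\mathrm{poly}(d)\,2^{\tilde O(1/\varepsilon)}$.

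## 1 Introduction

Each iteration of certified policy search poses a problem of the form

$$\min_\nu\ \mathcal J_1(\nu)+\mathrm{penalty}(\nu)\qquad\text{subject to}\qquad \mathcal J_2(\nu)\le P_{\max}. \tag{1}$$

Here $\nu$ parametrizes a distribution $\pi_\nu$ over decision variables $\xi\in\mathbb R^d$, such as feedback gains. The quantity $\mathcal J_1$ is the expected cost, and $\mathcal J_2$ is the probability of violating a constraint.

The penalty accounts for the fact that only the current policy $\pi_0$ has been executed. Kobilarov [1] showed that, for a fixed $\nu$, $M$ runs and costs in $[0,1]$, a robust importance sampling estimate becomes an upper bound at confidence $1-\delta$ after adding

$$\sqrt{2e^{D_2(\pi_\nu\|\pi_0)}\log(1/\delta)/M}, \tag{2}$$

where $D_2$ is the Rényi divergence of order two. He proposed designing algorithms that minimize such bounds. Since no structure is assumed of the system, this is a nonconvex problem in many variables.

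We show that (1) can be solved globally over an ellipsoidal trust region of Gaussian policies, for any penalty that increases with the length of the step. The accuracy and the slack in the constraint are both $\varepsilon$. For a region of fixed radius, the number of runs is linear in the number of adapted parameters, and the running time is $\mathrm{poly}(d)\,2^{\tilde O(1/\varepsilon)}$ (Proposition 2). The notation $\tilde O$ hides powers of $\log(1/\varepsilon)$.

Proposition 4 gives three lower bounds, all for mean updates in the unit ball.

- Order $d/\varepsilon^2$ runs are necessary.
- An exponent $\varepsilon^{-\beta}$ with $\beta<1$ would solve tensor PCA in subexponential time, in a regime where this is conjectured to be impossible. With $\beta<2/3$ it would refute the randomized exponential time hypothesis (ETH).
- Statistical query algorithms that use independent runs of $\pi_0$ need a power of $d$ that grows without bound as $\varepsilon\to0$.

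**Approach.** Gradient estimates from clusters of correlated runs reduce the problem to $O(\varepsilon^{-2})$ dimensions. Exhaustive search there takes time $2^{\tilde O(1/\varepsilon^2)}$. The main new step is to guess only $O(1/\varepsilon)$ coordinates of the optimum and to replace the rest by a random vector whose covariance is also guessed.

We keep the eigenvalues of this covariance of order $\varepsilon$, which has two effects. Each correction to it makes progress $\varepsilon$, rather than $\varepsilon^2$, in an entropy potential. Its Frobenius norm is also $O(\sqrt\varepsilon)$, so the cubic terms of the objective need to be matched only to relative accuracy $\sqrt\varepsilon$.

**Policy search with certificates.** Bounds of type (2) are optimized by local methods in [2, 3, 4]. Trust-region methods optimize a local model of the cost [5, 6]. Metelli et al. [7] note that the global optimization of an importance sampling index has been handled by discretization, at a cost exponential in the dimension.

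**Dimension reduction and tensor optimization.** Reduction to the span of smoothed gradients is due to De, Mossel and Neeman [8] and to Diakonikolas et al. [9]. The latter is the closest earlier work. It obtains running times $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ for agnostic learning with queries, and a separation from learning with independent samples. Our Lemma 2 is a version of their idea.

Additive tensor approximation in the tradition of Frieze and Kannan [10, 11] enumerates on the order of $\varepsilon^{-2}$ coordinates. We know of no earlier scheme with a smaller exponent. Multiplicative guarantees with dimension-dependent factors are studied in [12].

Our search uses matrix exponentiated gradient updates [13]. It also draws on conditioning and reweighting in semidefinite rounding [14, 15], and on enumerating density matrices to estimate norms [16].

## 2 The Policy Update Problem

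After an affine change of variables, the current policy is $\pi_0=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm of any tensor and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes absolute constants.

Let $\mathcal H\subseteq\mathbb R^d\times\mathrm{Sym}_d$ be a subspace of dimension $p$ with a given orthonormal basis. It specifies what is adapted: for example the mean alone, or the mean and the full covariance. Fix $r\ge0$ and $0\le a\le1/2$. The candidate policies are

$$\pi_x=\mathcal N(r\,x_\mu,\ I+a\,x_\Sigma),\qquad x=(x_\mu,x_\Sigma)\in\mathcal H,\quad \|x\|\le1 .$$

If only the mean is adapted, then $D_2(\pi_x\|\pi_0)=r^2\|x\|^2$. The region is then a Rényi ball, and (2) is a nondecreasing function of $\|x\|$. With covariance adaptation, the choice $a=\sqrt2\,r$ gives a ball in the Fisher metric.

The output must be one of these policies. Random search can find a single good $\xi$, but a point mass is at infinite divergence from $\pi_0$ and is not an admissible update.

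**Cost functions.** A run at $\xi$ produces a trajectory $\tau\sim p(\cdot|\xi)$ with two costs $J_1(\tau),J_2(\tau)\in[0,1]$. Runs are independent given their decision variables. For $c=1,2$, put

$$f_c(\xi)=\mathbb E[J_c(\tau)\mid\xi],\qquad \mathcal J_c(x)=\mathbb E_{\xi\sim\pi_x}f_c(\xi).$$

The functions $f_c$ are only assumed measurable. Given a nondecreasing penalty $\varphi$, the benchmark is

$$\mathrm{OPT}_\varepsilon=\inf\{\mathcal J_1(x)+\varphi(\|x\|):\ \|x\|\le1,\ \mathcal J_2(x)\le P_{\max}-\varepsilon\}.$$

We count real arithmetic operations. Rounding, elementary functions, evaluations of $\varphi$ and Gaussian draws have unit cost, and eigendecompositions have polynomial cost.

**Clustered runs.** A *cluster* consists of a center $y\sim\mathcal N(0,\frac34I)$ and runs at points $\xi=y+z/2$, with an independent $z\sim\mathcal N(0,I)$ for each run. Every such $\xi$ has law $\pi_0$. Each run therefore has the expected cost and the violation probability of the current policy.

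> **Global policy update**
> 1. Execute one batch of runs, arranged in independent clusters.
> 2. From some of the clusters, build a subspace and a finite model of the costs on it (§3).
> 3. Search this model to obtain a list of candidate policies (§4.1).
> 4. Certify the list with the remaining runs, and return its best feasible member (§4.2).

## 3 A Finite Model of the Expected Costs

Set $R=2e^{4r^2}$ and $B=27(1+2r)^3$. Let $w_x$ be the density of $\mathcal N(rx_\mu,\frac34I+ax_\Sigma)$ relative to $\mathcal N(0,\frac34I)$. We omit the index $c$ when a statement holds for each cost.

**Lemma 1.** *For $\|x\|\le1$ we have $\mathbb Ew_x(y)=1$ and $\mathbb Ew_x(y)^2\le R$. For $j=0,1,2,3$ there are symmetric tensors $G_j(y)$ of order $j$ on $\mathcal H$ such that*

$$\nabla^j\mathcal J(x)=\mathbb E[w_x(y)G_j(y)],\qquad \|G_j(y)\|\le B. \tag{3}$$

*For unit vectors $v_1,\dots,v_j$, one run in a cluster with center $y$ gives an unbiased estimate of $G_j(y)[v_1,\dots,v_j]$ with conditional second moment at most $B^2$. It is computable in $\mathrm{poly}(d)$ operations.*

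*Proof.* Put $A=\frac43ax_\Sigma$, so that $\|A\|\le\frac23$. Gaussian integration gives

$$\mathbb Ew_x^2=\det(I-A^2)^{-1/2}\exp\big(\tfrac43r^2x_\mu^T(I-A)^{-1}x_\mu\big)\le(5/9)^{-1/2}e^{4r^2}\le R.$$

Let $\bar f(y)=\mathbb Ef(y+z/2)$, so that $\mathcal J(x)=\mathbb E[w_x\bar f]$. By the heat equation, differentiating this expectation in a direction $v\in\mathcal H$ amounts to applying

$$\mathcal A_v=r\,v_\mu\cdot\nabla+\tfrac a2\langle v_\Sigma,\nabla^2\rangle$$

to $\bar f$. Thus the identity in (3) holds with $G_j[v_1,\dots,v_j]=\mathcal A_{v_1}\cdots\mathcal A_{v_j}\bar f$.

The Hermite tensors satisfy $\mathbb E\langle S,\mathrm{He}_i(z)\rangle^2\le i!\,\|S\|^2$, and integration by parts gives

$$\nabla^i\bar f(y)=2^i\,\mathbb E[f(y+z/2)\,\mathrm{He}_i(z)].$$

Hence $\|\nabla^i\bar f\|\le2^i\sqrt{i!}$. Expand the product of the $\mathcal A$'s into its $2^j$ terms, each of order at most six. The triangle inequality gives $\|G_j\|\le\sqrt{6!}\,(2r+2a)^j\le B$.

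For the estimate, replace each $\nabla^i\bar f(y)$ in this expansion by $2^iJ(\tau)\mathrm{He}_i(z)$. The same calculation bounds its $L^2$ norm by $B$. □

**Lemma 2.** *Let $k_0=\lceil20RB^2/\varepsilon^2\rceil$. From $k_0$ clusters of $p$ runs one can compute a subspace $U\subseteq\mathcal H$ of dimension at most $2k_0$ with the following property. For each fixed $x^*$ in the unit ball, with probability at least $9/10$, some $x\in U$ satisfies $\|x\|\le\|x^*\|$ and $|\mathcal J_c(x)-\mathcal J_c(x^*)|\le\varepsilon$ for $c=1,2$.*

*Proof.* Averaging the estimates of Lemma 1 in one cluster gives, for each cost, a vector $g$ with

$$\mathbb E[g\mid y]=G_1(y),\qquad \mathbb E[\|g\|^2\mid y]\le2B^2.$$

Let $U_t$ be the span of the vectors from the first $t$ clusters, and set $U=U_{k_0}$. Let $x_t$ be the projection of $x^*$ on $U_t$, and let $\Delta_t=x^*-x_t$.

Suppose $x_t$ misses one of the two costs by more than $\varepsilon$. For that cost, the mean value theorem, (3) and Cauchy–Schwarz give $\mathbb E_y\langle G_1(y),\Delta_t\rangle^2\ge\varepsilon^2/R$. The next vector $g$ reduces $\|\Delta_t\|^2$ by at least $\langle g,\Delta_t\rangle^2/\|g\|^2$, read as zero if $g=0$. Conditionally on the earlier clusters, Cauchy–Schwarz gives

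$$\mathbb E\Big[\frac{\langle g,\Delta_t\rangle^2}{\|g\|^2}\,\Big|\,y\Big]\ge\frac{\langle G_1(y),\Delta_t\rangle^2}{2B^2}.$$

The expected reduction is therefore at least $\varepsilon^2/(2RB^2)$. The total reduction is at most one. So the probability that every $x_t$ misses is at most $2RB^2/(k_0\varepsilon^2)\le1/10$. □

Let $F_1,F_2$ be $C^3$ functions on the unit ball $\mathbb B$ of $\mathbb R^k$, with $\|\nabla F_c\|\le1$ and $\|\nabla^2F_c\|\le1$. For $0<\eta\le1/2$, an *$\eta$-model* of them consists of maps $\hat g_1,\hat g_2$ and nonempty finite sets $\mathcal D_2,\mathcal D_3$. The elements of $\mathcal D_j$ are symmetric tensors of order $j$ and norm at most one. We require, for both $c$, all $x\in\mathbb B$ and all tensors $\Delta$ of order $j$,

$$\|\hat g_c(x)-\nabla F_c(x)\|\le\eta, \tag{4}$$

$$|\langle\nabla^jF_c(x),\Delta\rangle|\le\max_{D\in\mathcal D_j}|\langle D,\Delta\rangle|+\eta\|\Delta\|\qquad(j=2,3). \tag{5}$$

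The *size* of the model is $n=|\mathcal D_2|+|\mathcal D_3|$.

**Lemma 3.** *Let $U\subseteq\mathcal H$ have dimension $k\ge1$. From $(kR/\eta)^{O(1)}$ further clustered runs one obtains, with probability at least $4/5$, an $\eta$-model of $F_c=\mathcal J_c|_U/B$ of size $(kR/\eta)^{O(1)}$. Constructing it and evaluating $\hat g_c$ take $\mathrm{poly}(d,kR/\eta)$ operations.*

*Proof.* We use two standard facts.

- For any distribution on $\mathbb R^K$ and $\gamma\le1/2$, a sample of $O((K/\gamma)\log(1/\gamma))$ points meets every halfspace of probability greater than $\gamma$, with probability at least $0.99$ [17].
- For a variable of variance at most $\sigma^2$, the median-of-means estimate from $O((1+\sigma^2/t^2)\log(1/\gamma))$ samples has error at most $t$, with probability at least $1-\gamma$ [18].

Restrict all tensors to $U$. Apply the first fact to $G_j(y)$, for $j=2,3$ and both costs, with $K\le k^3$ and $\gamma=\eta^2/(16R)$. Call the sampled centers $y_i$.

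For any $\Delta$, put $t=\max_i\langle G_j(y_i),\Delta\rangle$. The event $\{\langle G_j(y),\Delta\rangle>t\}$ contains no sampled center, so its probability is at most $\gamma$. By (3) and Cauchy–Schwarz,

$$\langle\nabla^j\mathcal J(x),\Delta\rangle\le t+2B\|\Delta\|\sqrt{R\gamma}=t+\tfrac12B\eta\|\Delta\|.$$

Using a cluster at each $y_i$, estimate every $G_j(y_i)/B$ within $\eta/2$ in norm. Polynomial cluster sizes achieve this with probability $0.99$. Project the estimates on the unit ball, which does not increase their errors, and put them in $\mathcal D_j$. Applying the last display to $\pm\Delta$ gives (5).

For (4), take the points of $\mathbb B$ whose coordinates are multiples of $\eta/(2\sqrt k)$. There are at most $(5\sqrt k/\eta)^k$ of them. At such a point $x$, a cluster with one run, weighted by $w_x(y)$, gives an unbiased estimate of each coordinate of $\nabla F_c(x)$ with second moment at most $R$.

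By median-of-means and a union bound, one sample of polynomial size estimates all these gradients within $\eta/2$, with probability $0.99$. To evaluate $\hat g_c(x)$, round $x$ toward zero to the grid and compute the estimate at that one point. Since $\|\nabla^2F_c\|\le1$, this gives (4). □

## 4 Global Optimization of the Policy Update

### 4.1 A search over means and covariances

**Proposition 1.** *Given an $\eta$-model of size $n$ in dimension $k$, a randomized algorithm computes a list $\mathcal L\subset\mathbb B$ using*

$$(n/\eta)^{O(\eta^{-1}\log(2k))}$$

*operations and evaluations of $\hat g_c$. For each fixed $x^*\in\mathbb B$, with probability at least $9/10$, some $x\in\mathcal L$ satisfies*

$$\|x\|\le\|x^*\|,\qquad |F_c(x)-F_c(x^*)|\le C\eta\log(2n)\quad(c=1,2).$$

*Proof.* The algorithm explores a tree. A node is a triple $(V,m,X)$, consisting of a subspace $V$, a point $m\in V\cap\mathbb B$ and a positive definite matrix $X$. The root is $(\{0\},0,I/k)$.

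At a node, let $Q$ be the orthogonal projector on $V^\perp$, and set

$$\rho=QXQ,\qquad W=\mathrm{span}\{Q\hat g_1(m),Q\hat g_2(m)\}.$$

If $V=\mathbb R^k$, the node has no tests and no children. Otherwise let $e\in V^\perp$ be a unit top eigenvector of $\rho$, and form the following tests.

- The *test directions* are $e$, an orthonormal basis of $W$, and the normalizations of the nonzero vectors $QD[\rho]$ for $D\in\mathcal D_3$. Here $D[\rho]$ is defined by $\langle D[\rho],v\rangle=\langle D,\rho\otimes v\rangle$.
- The *test matrices* are $\pm QDQ/3$ for $D\in\mathcal D_2$, together with $-\min\{1,\sqrt{\eta/\mathrm{tr}(X\Pi)}\}\,\Pi$ for $\Pi=ee^T$ and $\Pi=Q$.

Every test direction is orthogonal to $V$. Every test matrix has operator norm at most one.

A direction $v$ gives the children $(V+\mathbb Rv,\ m+tv,\ X)$, for all $t\in\eta^2\mathbb Z$ with $m+tv\in\mathbb B$. A matrix $H$ gives the child $(V,\ m,\ \exp(\log X+H))$. The tree is explored to depth $\lceil(2+\log k)/\eta\rceil$.

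At each node, draw $\zeta\sim\mathcal N(0,\rho)$ and choose an orthonormal basis of $W+\mathbb R\zeta$, a space of dimension at most three. Add to $\mathcal L$ all points $m+w\in\mathbb B$ such that $w$ lies in this space and has coordinates in $\eta\mathbb Z$. A node has $O(n/\eta^2)$ children and contributes $O(\eta^{-3})$ points, which gives the operation count.

*Step 1: a path adapted to $x^*$.* Starting at the root, make either of the following moves for as long as one is available.

(a) If a test direction has $\langle v,x^*\rangle^2\ge\eta$, take its child with $t$ equal to $\langle v,x^*\rangle$ rounded toward zero.

(b) If a test matrix has $\mathrm{tr}(XH^2)\le\eta$ and $\langle H,x^*x^{*T}-X\rangle\ge2\eta$, take its child.

The directions used in (a) are orthonormal, so there are at most $1/\eta$ such moves. To count the moves (b), consider

$$\Phi(X)=\mathrm{tr}X-x^{*T}(\log X)x^*.$$

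In an eigenbasis of $X$, this is a sum of terms $\lambda-\omega\log\lambda$ with $\lambda>0$ and $0\le\omega\le1$. Hence $\Phi\ge0$. At the root, $\Phi\le1+\log k$.

The Golden–Thompson inequality $\mathrm{tr}\,e^{S+H}\le\mathrm{tr}(e^Se^H)$ and the bound $e^H\preceq I+H+H^2$ show that a move (b) changes $\Phi$ by at most

$$\langle H,X-x^*x^{*T}\rangle+\mathrm{tr}(XH^2)\le-\eta .$$

Moves (a) leave $\Phi$ unchanged, so there are at most $(1+\log k)/\eta$ moves (b). The path therefore ends within the explored tree, at a node where neither move is available.

*Step 2: properties of the last node.* Write $u=Qx^*$, $m^*=x^*-u$ and $s=\mathrm{tr}\rho$. The rounding in (a) gives $\|m\|\le\|m^*\|$ and $\|m-m^*\|\le\eta^{3/2}\le\eta$. If $V=\mathbb R^k$, the listed point $m$ already proves the claim. Assume otherwise, so that $s>0$.

Let $\lambda=\|\rho\|_{\rm op}=e^TXe$. Since move (a) is unavailable, $\langle e,x^*\rangle^2<\eta$. If $\lambda>9\eta$, the test $H=-\sqrt{\eta/\lambda}\,ee^T$ has $\mathrm{tr}(XH^2)=\eta$ and

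$$\langle H,x^*x^{*T}-X\rangle\ge\sqrt{\eta/\lambda}\,(\lambda-\eta)>2\eta.$$

This would permit move (b), so $\lambda\le9\eta$.

If $s\ge\eta$, the test with $\Pi=Q$ gives $s-\|u\|^2\le2\sqrt{\eta s}$. The same inequality is trivial if $s<\eta$. Solving for $\sqrt s$ and using $\|\rho\|^2\le\lambda s$, we obtain

$$\|\rho\|_{\rm op}\le9\eta,\qquad \sqrt s\le\|u\|+2\sqrt\eta,\qquad \|\rho\|\le3\sqrt{\eta s}\le9\sqrt\eta. \tag{6}$$

For $H=\pm QDQ/3$ we now have $\mathrm{tr}(XH^2)=\mathrm{tr}(\rho DQD)/9\le\eta$. As neither move is available,

$$|\langle D,uu^T-\rho\rangle|\le6\eta\ \ (D\in\mathcal D_2),\qquad |\langle D,\rho\otimes u\rangle|\le\|\rho\|\sqrt\eta\le9\eta\ \ (D\in\mathcal D_3). \tag{7}$$

Also $\|P_Wu\|\le\sqrt{2\eta}$, where $P_W$ is the projector on $W$.

*Step 3: an expansion for vectors that pass the tests.* Suppose $\|v\|\le1$, $m^*+v\in\mathbb B$, and

$$|\langle D,vv^T-\rho\rangle|\le\kappa\ \ (D\in\mathcal D_2),\qquad|\langle D,\rho\otimes v\rangle|\le\kappa\ \ (D\in\mathcal D_3). \tag{8}$$

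For $F=F_c$, Taylor's formula reads

$$F(m^*+v)=F(m^*)+\langle\nabla F(m^*),v\rangle+\int_0^1(1-t)\langle\nabla^2F(m^*+tv),vv^T\rangle\,dt .$$

By (5), replacing $vv^T$ with $\rho$ changes the last inner product by at most $\kappa+10\eta$. Again by (5), the derivative of $t\mapsto\langle\nabla^2F(m^*+tv),\rho\rangle$ has absolute value at most $\kappa+9\eta$. Therefore

$$F(m^*+v)=F(m^*)+\langle\nabla F(m^*),v\rangle+\tfrac12\langle\nabla^2F(m^*),\rho\rangle+O(\kappa+\eta). \tag{9}$$

This expansion does not require $v$ to be short. By (7), it applies to $v=u$ with $\kappa=9\eta$.

*Step 4: a random replacement for $u$.* Put $\Lambda=\log(2n)$. The tree and the path do not depend on the draws $\zeta$, so the draw at the last node has law $\mathcal N(0,\rho)$. With probability at least $9/10$, for an absolute constant $C_1$,

$$
\begin{aligned}
&|\langle D,\zeta\zeta^T-\rho\rangle|\le C_1\eta\Lambda,\qquad \|P_WD\zeta\|\le C_1\sqrt{\eta\Lambda}&&(D\in\mathcal D_2),\\
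&|\langle D,\rho\otimes\zeta\rangle|\le C_1\eta\Lambda&&(D\in\mathcal D_3),\\
&\|P_W\zeta\|\le C_1\sqrt\eta,\qquad\|\zeta\|\le\sqrt s+C_1\sqrt\eta .
\end{aligned} \tag{10}
$$

These bounds follow from (6) and a union bound. The first quantity is a centered Gaussian quadratic form with $\|\rho^{1/2}D\rho^{1/2}\|\le9\eta$, so it has exponential tails at scale $\eta$. Each linear form $\langle b,\zeta\rangle$ is Gaussian with variance at most $9\eta\|b\|^2$. This handles the next three quantities, since $\dim W\le2$ and $\|D[\rho]\|\le9\sqrt\eta$. Finally, $\|\zeta\|$ is a $3\sqrt\eta$-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt s$.

On the event (10), define

$$\theta=\max\{0,\ 1-(C_1+4)\sqrt{\eta/s}\},\qquad v=P_Wu+\theta(\zeta-P_W\zeta).$$

Then $v\in W+\mathbb R\zeta\subseteq V^\perp$. If $\theta>0$, (6) and (10) give

$$\theta\|\zeta\|\le\sqrt s-4\sqrt\eta\le\|u\|-2\sqrt\eta\le\|u-P_Wu\|.$$

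Hence $\|v\|\le\|u\|$, which also holds if $\theta=0$. In particular $m^*+v\in\mathbb B$.

Write $v=\theta\zeta+b$, where $b=P_W(u-\theta\zeta)$ lies in $W$ and has norm $O(\sqrt\eta)$. For $D\in\mathcal D_2$,

$$\langle D,vv^T-\rho\rangle=\theta^2\langle D,\zeta\zeta^T-\rho\rangle-(1-\theta^2)\langle D,\rho\rangle+2\theta\,b^TD\zeta+b^TDb .$$

By (6), the second term is at most $2(C_1+4)\sqrt{\eta/s}\cdot3\sqrt{\eta s}=O(\eta)$ in absolute value. By (10), the other terms are $O(\eta\Lambda)$. For $D\in\mathcal D_3$,

$$|\langle D,\rho\otimes v\rangle|\le C_1\eta\Lambda+\|\rho\|\|b\|=O(\eta\Lambda).$$

Thus $v$ satisfies (8) with $\kappa=O(\eta\Lambda)$.

It remains to compare the linear terms in (9). The vector $u-v$ is orthogonal to $V+W$, which contains $\hat g_c(m)$. Since $\|\nabla F_c(m^*)-\hat g_c(m)\|\le2\eta$, we get $|\langle\nabla F_c(m^*),u-v\rangle|\le4\eta$. Subtracting (9) for $u$ from (9) for $v$ gives

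$$|F_c(m^*+v)-F_c(x^*)|=O(\eta\Lambda).$$

Round the coordinates of $v$ toward zero to obtain $w$. The point $x=m+w$ satisfies $\|x\|^2\le\|m^*\|^2+\|u\|^2=\|x^*\|^2$, so it is in $\mathcal L$. It lies within $3\eta$ of $m^*+v$, and $F_c$ is 1-Lipschitz. □

### 4.2 The certified update

We can now prove the main result.

**Proposition 2.** *Consider the Gaussian policies and bounded costs of §2, and let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that uses*

$$e^{O(1+r^2)}\big(p\,\varepsilon^{-2}+\varepsilon^{-O(1)}\big)\log(1/\delta)$$

*runs and*

$$\mathrm{poly}\big(d,\log(1/\delta)\big)\cdot\exp\Big(O\big((1+r)^9\,\varepsilon^{-1}\log^3(1/\varepsilon)\big)\Big)$$

*operations. All its decision variables are drawn before any cost is observed, and each has law $\pi_0$. With probability at least $1-\delta$, both of the following hold.*

1. *If the algorithm returns a policy $\hat x$ and a bound $\mathcal J^+$, then $\|\hat x\|\le1$, $\mathcal J_2(\hat x)\le P_{\max}$ and $\mathcal J_1(\hat x)\le\mathcal J^+\le\mathcal J_1(\hat x)+\varepsilon/2$.*
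2. *If $\mathrm{OPT}_\varepsilon<\infty$, it does return a policy, and $\mathcal J_1(\hat x)+\varphi(\|\hat x\|)\le\mathrm{OPT}_\varepsilon+\varepsilon$.*

*Proof.* Put $\ell=(1+r)^2\log(1/\varepsilon)$ and $\eta=\varepsilon/(C_2B\ell)$, where $C_2$ is a large constant. Apply Lemma 2 with accuracy $\varepsilon/8$, replacing $U$ by any line if it is trivial. Then apply Lemma 3 and Proposition 1 in $U$. All cluster sizes can be fixed in advance from the bound $k\le2k_0$.

Each of $\log(2k)$, $\log(2n)$ and $\log(1/\eta)$ is $O(\ell+\log C_2)$. The error $CB\eta\log(2n)$ from Proposition 1 is therefore at most $\varepsilon/8$ for a large enough absolute constant $C_2$. The search takes $\mathrm{poly}(d)\exp(O(B\ell^3/\varepsilon))$ operations.

For any fixed $x^*$, with probability at least $1-\frac1{10}-\frac15-\frac1{10}$, the list contains a point $x$ with

$$\|x\|\le\|x^*\|,\qquad|\mathcal J_c(x)-\mathcal J_c(x^*)|\le\varepsilon/4\quad(c=1,2). \tag{11}$$

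Let $\mathcal L$ be the union of the lists from $O(\log(1/\delta))$ independent repetitions. Then (11) holds for some $x\in\mathcal L$ with probability at least $1-\delta/2$.

Now use $O(R\varepsilon^{-2}\log(|\mathcal L|/\delta))$ further clusters with one run each. Apply median-of-means to $w_x(y)J_c(\tau)$. With probability at least $1-\delta/2$, the estimates $\hat{\mathcal J}_c$ are within $\varepsilon/4$ of $\mathcal J_c$ on all of $\mathcal L$.

Among the members with $\hat{\mathcal J}_2\le P_{\max}-\varepsilon/4$, if any, return a minimizer $\hat x$ of $\hat{\mathcal J}_1(x)+\varphi(\|x\|)$. Set $\mathcal J^+=\hat{\mathcal J}_1(\hat x)+\varepsilon/4$. This proves the first claim.

For the second, take $x^*$ feasible for $\mathrm{OPT}_\varepsilon$ and within $\varepsilon/4$ of the infimum. The point $x$ in (11) has $\hat{\mathcal J}_2(x)\le P_{\max}-\varepsilon/2$, so it is eligible. Since $\varphi$ is nondecreasing,

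$$\mathcal J_1(\hat x)+\varphi(\|\hat x\|)\le\mathcal J_1(x)+\varphi(\|x\|)+\varepsilon/2\le\mathrm{OPT}_\varepsilon+\varepsilon.\qquad\square$$

### 4.3 Iterative policy optimization

Suppose the initial policy satisfies the chance constraint. Repeat the update with $\varphi=0$ and confidence parameter $\delta/(1+2/\varepsilon)$, recentering the trust region each time. The list always contains $0$. Accept $\hat x$ if $\hat{\mathcal J}_1(\hat x)\le\hat{\mathcal J}_1(0)-\varepsilon$, and stop otherwise or if no policy is returned.

With probability at least $1-\delta$, every executed policy satisfies the constraint and each accepted update lowers the cost by at least $\varepsilon/2$. There are then at most $2/\varepsilon$ updates. At termination, no policy in the final trust region with violation probability at most $P_{\max}-\varepsilon$ improves the cost by more than $5\varepsilon/2$.

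## 5 Application to Polynomial Optimization and Lower Bounds

In this section only the mean is adapted, $r=1$, and there is no penalty or constraint. The task is to minimize $\mathcal J(\mu)=\mathbb E_{\mathcal N(\mu,I)}f$ over $\|\mu\|\le1$.

### 5.1 Polynomials and tensors

Call a polynomial $P(\mu)=\sum_{j\le q}\langle T_j,\mu^{\otimes j}\rangle$ *normalized* if $\sum_j\|T_j\|^2\le1$. The degree $q\ge1$ is fixed.

**Lemma 4.** *Let $P$ be normalized and $\varepsilon\in(0,1/2)$. There is a system with binary cost, whose runs can be simulated in polynomial time, such that*

$$|b\,(\mathcal J(\mu)-\tfrac12)-P(\mu)|\le\varepsilon\quad\text{for }\|\mu\|\le1,\qquad\text{where } b=C_q\log^{q/2}(1/\varepsilon).$$

*Proof.* Let $h=\sum_j\langle T_j,\mathrm{He}_j\rangle$. Then $\mathbb E_{\mathcal N(\mu,I)}h=P(\mu)$ and $\mathbb E_{\pi_0}h^2\le q!$. Let the cost at $\xi$ be Bernoulli with mean $\frac12+h(\xi)/b$, clipped to $[0,1]$. By Hölder's inequality, the error is at most

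$$e^{1/2}\,\|h\|_{L^4(\pi_0)}\ \pi_0(|h|>b/2)^{1/4}.$$

Gaussian hypercontractivity gives $\|h\|_{L^4}=O_q(1)$ and $\pi_0(|h|>t)\le O_q(1)\,e^{-c_qt^{2/q}}$ [19]. The claim follows for $C_q$ large enough. □

**Proposition 3.** *For fixed $q$, a normalized polynomial of degree $q$ in $d$ variables can be minimized over the unit ball within $\varepsilon$, with probability at least $2/3$, in $\mathrm{poly}(d)\,2^{\tilde O(1/\varepsilon)}$ operations. The spectral norm of a tensor $T$ of order $q$ can be approximated within $\varepsilon\|T\|$ at the same cost.*

*Proof.* Apply Lemma 4 with accuracy $\varepsilon/3$ and Proposition 2 with accuracy $\varepsilon/(3b)$. For the second statement, use $P=-T(\mu_1,\dots,\mu_q)/\|T\|$ on $\mathbb R^{qd}$. Its minimum is $-q^{-q/2}$ times the ratio of the spectral norm to $\|T\|$. □

### 5.2 Lower bounds

A *solver* returns an $\varepsilon$-optimal $\hat\mu$ in the unit ball, with probability at least $2/3$, for every system with binary cost.

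In *tensor PCA* one observes $Y=\lambda v^{\otimes3}+Z$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $Z$ has independent standard Gaussian entries. One must distinguish $\lambda=0$ from $\lambda=C_0\sqrt d$. For every constant $C_0$, this is conjectured to require time $2^{d^{1-o(1)}}$. The evidence is the low-degree calculation in [20] and the matching algorithms in [21].

A *statistical query* of tolerance $t$ specifies a function $\psi(\xi,J)\in[-1,1]$. It receives a number within $t$ of the mean of $\psi$ over one run of $\pi_0$.

**Proposition 4.**

1. *For $\varepsilon\le1/60$ and all large $d$, every solver needs $\Omega(d/\varepsilon^2)$ runs, even if it chooses them adaptively.*
2. *There is a constant $C_0$ such that a solver with running time $\mathrm{poly}(d)\,2^{O(\varepsilon^{-\beta})}$, $\beta>0$, would solve tensor PCA in time $2^{d^{\beta+o(1)}}$. Under randomized ETH, no finite-precision solver has this running time with $\beta<2/3$.*
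3. *For every $q\ge1$ there is $\varepsilon_q>0$ such that, at accuracy $\varepsilon_q$, a solver using only statistical queries of tolerance $d^{-q/8}$ needs $\Omega_q(d^{q/4})$ queries.*

*Proof.* (1) Choose $e^{\Omega(d)}$ unit vectors $\theta$ with pairwise inner products at most $1/2$. Let the cost be Bernoulli with mean $\frac12-30\varepsilon\sin\langle\theta,\xi\rangle$, and let the trajectory reveal nothing else. Then

$$\mathcal J(\mu)=\tfrac12-30\varepsilon e^{-1/2}\sin\langle\theta,\mu\rangle .$$

Since $30e^{-1/2}(\sin1-\sin0.9)>1$, an $\varepsilon$-optimal point has $\langle\theta,\hat\mu\rangle>0.9$. This identifies $\theta$, because distinct members satisfy $\|\theta+\theta'\|\le\sqrt3<1.8$. Each observed cost has relative entropy at most $3600\varepsilon^2$ with respect to a fair coin. The chain rule and Fano's inequality give the claim.

(2) A standard net argument gives a constant $C_3$ such that $\max_{\|\mu\|\le1}|\langle Z,\mu^{\otimes3}\rangle|\le C_3\sqrt d$ with probability $1-o(1)$. Take $C_0=2C_3+2$. Under either hypothesis, $\|Y\|\le2d^{3/2}$ with probability $1-o(1)$.

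Use Lemma 4 and the solver to minimize $-\langle Y,\mu^{\otimes3}\rangle/(2d^{3/2})$ within $1/(2d)$. This calls the solver at accuracy $d^{-1-o(1)}$. If the spike is present, a successful call gives $\langle Y,\hat\mu^{\otimes3}\rangle\ge(C_3+1)\sqrt d$. If it is absent, no point attains this value. Repetition makes the error probability $o(1)$.

For ETH we use the following consequence of sparsification [22], quasilinear PCPs [23] and the bounded-degree reduction of [24]. There is $\gamma>0$ such that, under randomized ETH, the independence number $\alpha$ of a bounded-degree graph on $d$ vertices cannot be estimated within $\gamma d$ in time $2^{d^{\beta'}}$ for any $\beta'<1$.

Let $A$ be the adjacency matrix. The Motzkin–Straus theorem [25] states that the minimum of $y^T(I+A)y$ over the probability simplex is $1/\alpha$. Hence

$$\min_{\|\mu\|\le1}\Big(\sum_{i,j}(I+A)_{ij}\mu_i^2\mu_j^2-\frac2d\|\mu\|^2\Big)=\min_{0\le t\le1}\Big(\frac{t^2}\alpha-\frac{2t}d\Big)=-\frac\alpha{d^2}.$$

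The coefficients have norm $O(\sqrt d)$. By Lemma 4, solver accuracy $d^{-3/2-o(1)}$ determines $\alpha$ within $\gamma d$. The time taken is $2^{d^{3\beta/2+o(1)}}$, a contradiction if $\beta<2/3$.

(3) This is the usual hidden-direction argument, as in [26]. Choose a nonzero step function $g:\mathbb R\to[-\frac12,\frac12]$ orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree below $q$. The function $t\mapsto\mathbb E_{\mathcal N(t,1)}g$ is analytic, vanishes at zero, and is not identically zero. After changing the sign of $g$ if necessary, its minimum on $[-1,1]$ is a negative number $-3\varepsilon_q$.

Let the cost have mean $\frac12+g(\langle\theta,\xi\rangle)$, with $\theta$ uniform on the sphere. Relative to a fair coin, the mean of a query changes by

$$\sum_{j\ge q}g_j\langle\phi_j,\theta^{\otimes j}\rangle .$$

Here $g_j$ and $\phi_j$ are the normalized Hermite coefficients of $g$ and of $\psi(\cdot,1)-\psi(\cdot,0)$. They satisfy $\sum g_j^2\le1/4$ and $\sum\|\phi_j\|^2\le4$. For an independent copy $\theta'$ and $j\ge q$,

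$$\mathbb E\langle\phi_j,\theta^{\otimes j}\rangle^2\le\|\phi_j\|^2\big(\mathbb E\langle\theta,\theta'\rangle^{2j}\big)^{1/2}\le\|\phi_j\|^2(2q/d)^{q/2}.$$

By Cauchy–Schwarz and Markov's inequality, the change exceeds the tolerance with probability $O_q(d^{-q/4})$.

Answer every query as for a fair coin. If there are fewer than $c_qd^{q/4}$ queries, all these answers are valid with probability at least $9/10$. The resulting output is independent of $\theta$, so $\mathcal J(\hat\mu)\to\frac12$ in probability as $d\to\infty$. The optimum is $\frac12-3\varepsilon_q$, so the solver fails with probability at least $9/10-o(1)$. □

## 6 Conclusion

For bounded black-box costs, a Gaussian policy update that is globally $\varepsilon$-optimal in an ellipsoidal trust region of fixed radius can be computed and certified from one correlated batch, in time $\mathrm{poly}(d)\,2^{\tilde O(1/\varepsilon)}$. For mean updates, the power of $1/\varepsilon$ in the exponent is optimal under the tensor PCA conjecture. The number of runs is optimal at constant confidence once $d$ exceeds a fixed power of $1/\varepsilon$. The constants are large, and we make no claim of practical efficiency.

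Two questions remain open. One is whether the same exponent holds on the exact Rényi ball when the covariance is also adapted. The other is whether ETH alone rules out exponents between $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$.
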